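# Universal Supervised Principal Component Analysis for Two Gaussian Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised principal component analysis loses no information for quadratic discriminant analysis when the class covariances are spiked with a common noise level. This paper studies two Gaussian classes with arbitrary means and nonsingular covariances. We first show that one such model is a noisy linear image of another if and only if the eigenvalues of their standardized total covariances are ordered for every value of the supervision weight. We then construct, from one eigendecomposition, a single subspace from which every $K$-dimensional projection of the data can be simulated by a linear map and Gaussian noise, up to total variation $\varepsilon$. When the variance ratios and the mean separation are bounded, the smallest dimension that always suffices is

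$$2K+\frac{1+o(1)}{2\pi^2}\log^2\frac1\varepsilon\qquad(\varepsilon\to0),$$

uniformly in $K$ and regardless of the number of variables. Without any boundedness condition, one of $K+1$ explicit sets of $K+m+2$ features has Bayes error at most $Ce^{-\sqrt m}$ above that of the best $K$-dimensional projection, where $C$ is an absolute constant. For dynamic classification this gives an oracle inequality in terms of operator-norm estimation error, with no spike or eigengap condition.

## 1 Introduction

Quadratic Discriminant Analysis (QDA) is the optimal way to separate two Gaussian populations, and in high dimensions it is usually preceded by a linear projection. A projection loses nothing exactly when it retains the standardized mean difference and the whole range of the standardized covariance difference (see Cook and Forzani, 2009). For unstructured covariances this leaves no room for reduction, so the literature has taken two routes.

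The first route assumes structure. Supervised Principal Component Analysis (SPCA; Hao, Dong and Fan, 2015; Niu, Hao and Dong, 2018) projects on the leading eigenvectors of a total covariance $\Sigma+\rho\delta\delta^\top$. Ouyang, Wu, Hao and Zhang (2024) extended it to distributions that vary with an index variable. They proved that $k_1+k_2+1$ components retain the optimal QDA rule if the classes have $k_1$ and $k_2$ spikes above a common noise level. They also observed that the method works in simulations that violate this condition, where their theory is silent.

The second route fixes a criterion and a dimension $K$ and optimizes over subspaces. Anderson and Bahadur (1962) described the admissible linear rules. The case of equal means leads to extreme generalized eigenvectors (Kadota and Shepp, 1967; Dwivedi, Wang and Tajer, 2022). When both means and covariances differ, the proposals include eigenvalue surrogates (Loog and Duin, 2004), approximations for dominant means or dominant covariances (Chen and Kortje, 2024), and local search (Herrera-Esposito and Burge, 2025). The subspace found depends on the criterion.

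In this article we ask for a guarantee that needs neither a spiked model nor a criterion. We seek one small subspace that can stand in for *every* $K$-dimensional projection. For two Gaussian classes we obtain four results.

First, the eigenvalues of a standardized total covariance, as functions of $\rho$, determine exactly which models can be obtained from a given one by a linear map and Gaussian noise.

Second, $K+1$ eigenvectors from each end of the spectrum, together with one supervised component for each of $m$ weights, simulate all $K$-dimensional projections. The error is $e^{-\pi\sqrt{2m}}$ up to a power of $m$, provided the variance ratios and the mean separation are bounded. For the Bayes error, the bound $Ce^{-\sqrt m}$ holds without this proviso. The number of weights depends neither on $K$ nor on the number of variables.

Third, the exponent $\pi\sqrt{2m}$ is optimal for linear simulation, whatever subspace is used.

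Fourth, the Bayes error guarantee is stable under estimation, so it can be applied at each value of an index variable.

To our knowledge, neither the characterization nor the sharp dimension has appeared before. The proofs draw on the theory of pairs of quadratic forms and on rational approximation, and we credit these sources where they enter.

Section 2 sets up the model. Section 3 gives the method and the main results, Section 4 gives examples, and Section 5 concludes. All proofs are in the Supplementary Material.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\mathrm{TV}$ is total variation distance. For a symmetric matrix $S$, let $\lambda_j(S)$ be its $j$th largest eigenvalue and $n_-(S)$ its number of negative eigenvalues. Put $\lambda_j^+(S)=\max\{\lambda_j(S),0\}$, with the value $0$ when $j$ exceeds the size of $S$. The letters $C$ and $c_0$ denote positive absolute constants that may change from line to line.

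## 2 Discriminant Analysis and Linear Reduction

### 2.1 Quadratic Discriminant Analysis and Its Projections

Let $X\mid Y=c\sim\mathcal N(\mu^{(c)},\Sigma^{(c)})$ in $\mathbb R^p$ for $c=1,2$, with both covariances positive definite. Write $\delta=\mu^{(1)}-\mu^{(2)}$ and $\Sigma=(\Sigma^{(1)}+\Sigma^{(2)})/2$, and define

$$A=\tfrac12\Sigma^{-1/2}(\Sigma^{(1)}-\Sigma^{(2)})\Sigma^{-1/2},\qquad d=\tfrac12\Sigma^{-1/2}\delta. \tag{1}$$

After $X$ is replaced by $\Sigma^{-1/2}\{X-(\mu^{(1)}+\mu^{(2)})/2\}$, the classes are

$$\mathcal N(d,I+A)\quad\text{and}\quad\mathcal N(-d,I-A),\qquad \|A\|<1. \tag{2}$$

We work in these coordinates and call $(A,d)$ the *pair* of the model. If $B$ has orthonormal columns, then $B^\top X$ has the pair $(B^\top AB,B^\top d)$. For prior probabilities $\boldsymbol\pi=(\pi_1,\pi_2)$, let $R_{\boldsymbol\pi}(B)$ be the Bayes error based on $B^\top X$.

We say that $B$ has *type* $(k_1,k_2)$ if $B^\top AB$ has at most $k_1$ positive and at most $k_2$ negative eigenvalues. A matrix with at most $K$ columns has type $(K,K)$. It also has type $(k,K-k)$ for some $0\le k\le K$.

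The next definition is the comparison of experiments of Blackwell (1953) and Le Cam (1964), restricted to linear maps and Gaussian noise.

**Definition 1.** Let $B$ have full column rank. A subspace $\mathcal S\subseteq\mathbb R^p$ *$\varepsilon$-simulates* $B$ if there are a matrix $W$ with columns in $\mathcal S$ and a possibly degenerate Gaussian vector $\xi$, independent of $(X,Y)$, such that

$$\mathrm{TV}\big(\mathcal L(W^\top X+\xi\mid Y=c),\ \mathcal L(B^\top X\mid Y=c)\big)\le\varepsilon\quad\text{for every class }c.$$

Any procedure built on $B^\top X$ can then be run from the coordinates in $\mathcal S$. Its risk changes by at most $\varepsilon$, for every prior and every loss with values in $[0,1]$. The definition depends on $B$ only through its column space, so we take its columns orthonormal.

### 2.2 Supervised Principal Component Analysis

SPCA selects one weight $\rho$ and keeps several eigenvectors of $\Sigma+\rho\delta\delta^\top$. Under the spiked model, the pooled covariance reveals where the class covariances differ. In general it does not (Example 2). We therefore use the *standardized total covariances*

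$$\pm A+\rho\,dd^\top,\qquad\rho\in\mathbb R. \tag{3}$$

In the original coordinates, their eigenvectors are the generalized eigenvectors of $\Sigma^{(c)}+(\rho/4)\delta\delta^\top$ with respect to $\Sigma$.

## 3 Universal Supervised Principal Component Analysis

### 3.1 Implementation

Fix integers $k_1,k_2\ge0$ and $m\ge2$. Define nodes by

$$v_j=\pi\big(\sqrt{4j-2}-\sqrt{2m}\big),\qquad v_{m+1-j}=-v_j\qquad\Big(1\le j\le\frac{m+1}2\Big), \tag{4}$$

and put $z_j=\tanh(v_j/2)$ for $1\le j\le m$. The nodes do not depend on the model.

> **Algorithm 1: Universal SPCA**
>
> **Input:** the pair $(A,d)$ and integers $k_1,k_2,m$.
>
> **Output:** a subspace $\mathcal S(k_1,k_2,m)$ of dimension at most $k_1+k_2+m+2$.
>
> **Step 1.** If $p\le k_1+k_2+2$, return $\mathbb R^p$. Otherwise compute the eigenvalues $a_1\ge\dots\ge a_p$ of $A$ and orthonormal eigenvectors. Keep the first $k_1+1$ and the last $k_2+1$ eigenvectors.
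>
> **Step 2.** Let $A_0$ be the restriction of $A$ to the span of the other eigenvectors, and let $d_0$ be the projection of $d$ on that span. Write $[a_{p-k_2},a_{k_1+1}]=[b-r,b+r]$. Put $H=(A_0-bI)/r$, or $H=0$ if $r=0$.
>
> **Step 3.** Return the span of the kept eigenvectors and the vectors $\psi_j=(I-z_jH)^{-1}d_0$, $j=1,\dots,m$.

If $d_0\ne0$, then $\psi_j$ is the leading eigenvector of $z_jH+\rho_jd_0d_0^\top$, where $\rho_j=1/(d_0^\top\psi_j)$. The algorithm thus takes one supervised principal component for each of many weights. After standardization it needs one eigendecomposition and no search over subspaces.

The vectors $\psi_j$ have the form found by Anderson and Bahadur (1962), and their span is a rational Krylov space (see Beckermann and Reichel, 2009). Nodes that cluster exponentially go back to Newman (1964), and the square-root spacing in (4) follows Ganelius (1976).

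### 3.2 Theoretical Results

We first determine which models are noisy linear images of a given one. Let $(A,d)$ have dimension $p$ and $(A',d')$ dimension $K$. By comparing means and covariances in (2), we see that some $W^\top X+\xi$ follows the model $(A',d')$ if and only if

$$W^\top AW=A',\qquad W^\top d=d',\qquad\|W\|\le1. \tag{5}$$

The noise is then $\xi\sim\mathcal N(0,I-W^\top W)$.

For $x\ne0$, let $N(x)$ be the number of eigenvalues $a$ of $A$ with $a/x>1$, and let $g(x)=d^\top(xI-A)^{-1}d$. Define $N'$ and $g'$ in the same way from $(A',d')$. Primes never denote derivatives.

**Theorem 1.** *For real symmetric matrices $A,A'$ and vectors $d,d'$, the following are equivalent.*

1. *Some real matrix $W$ satisfies (5).*
2. *For both signs, all $\rho\in\mathbb R$ and all $j$,*
$$\lambda_j^+(\pm A'+\rho\,d'd'^\top)\le\lambda_j^+(\pm A+\rho\,dd^\top).$$
3. *For all but finitely many $x\ne0$, either $N'(x)<N(x)$, or $N'(x)=N(x)$ and $xg'(x)\le xg(x)$.*

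So the eigenvalue inequalities for the matrices (3) are the only obstruction to noisy linear reduction. The case $d=d'=0$ is an elementary relative of the converse interlacing theorem of Fan and Pall (1957). The case $A=A'=0$ belongs to the comparison of linear normal experiments (Hansen and Torgersen, 1974).

Statement 3 is a condition on a scalar function, whatever the value of $K$. This is why one rational approximation can handle all projections at once.

**Assumption 1.** $\|A\|\le1-\sigma^2$ and $\|d\|\le\Delta$, where $0<\sigma^2\le1/2$ and $\Delta\ge1$.

Every model satisfies this for some $\sigma$ and $\Delta$. The first bound limits the ratio of the two class variances in each direction. It places no restriction on the spectrum of $\Sigma$.

**Theorem 2.** *Under Assumption 1, for all $p$, $k_1,k_2\ge0$ and $m\ge2$, the subspace $\mathcal S(k_1,k_2,m)$ $\varepsilon$-simulates every $B$ of type $(k_1,k_2)$, with*

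$$\varepsilon=\Big(\frac1{\sigma^2}+\frac\Delta\sigma\Big)\,m^Ce^{-\pi\sqrt{2m}}.$$

In particular, $\mathcal S(K,K,m)$ simulates all projections of dimension at most $K$. For classification, Assumption 1 can be dropped, because extreme variance ratios or distant means make the classes easy to separate.

**Corollary 1.** *Consider any two Gaussian classes with nonsingular covariances. For every $p\times K$ matrix $B$ of type $(k_1,k_2)$, there is a $p\times K$ matrix $W$ with columns in $\mathcal S(k_1,k_2,m)$ such that*

$$R_{\boldsymbol\pi}(W)\le R_{\boldsymbol\pi}(B)+Ce^{-\sqrt m}\qquad\text{for all priors }\boldsymbol\pi.$$

Hence the search for the best $K$ features can be confined to dimension $2K+m+2$ at a cost of $Ce^{-\sqrt m}$. The search can also be avoided. For each prior, one of the $K+1$ subspaces $\mathcal S(k,K-k,m)$ has Bayes error at most $Ce^{-\sqrt m}$ above the best $K$-dimensional error, and each has dimension at most $K+m+2$.

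The exponent in Theorem 2 cannot be improved by any other choice of subspace.

**Theorem 3.** *For all $k_1,k_2\ge1$ and $m\ge2$, there is a model with $p=k_1+k_2+m-2$, $\|A\|\le1/2$ and $\|d\|=1$ that has the following property. If a proper subspace of $\mathbb R^p$ $\varepsilon$-simulates every $B$ of type $(k_1,k_2)$ with at most $\max(k_1,k_2)$ columns, then*

$$\varepsilon\ge m^{-C}e^{-\pi\sqrt{2m}}.$$

Let $D(K,\varepsilon)$ be the least integer $D$ such that every model satisfying Assumption 1, in any dimension $p$, has a subspace of dimension at most $D$ that $\varepsilon$-simulates all $B$ with at most $K$ columns.

**Corollary 2.** *For fixed $\sigma$ and $\Delta$, as $\varepsilon\to0$ and uniformly in $K\ge1$,*

$$D(K,\varepsilon)=2K+\frac1{2\pi^2}\log^2\frac1\varepsilon+O\Big(\log\frac1\varepsilon\,\log\log\frac1\varepsilon\Big).$$

*Algorithm 1 attains this expansion.*

The root-exponential rate is of the kind familiar from rational approximation of $|x|$ (Newman, 1964; Stahl, 1993). The lower bound concerns simulation in the sense of Definition 1. We do not claim that the rate in Corollary 1 is optimal for the Bayes error alone.

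### 3.3 Extension to Dynamic Classification Problems

Now let $X\mid(Y=c,U=u)\sim\mathcal N(\mu^{(c)}(u),\Sigma^{(c)}(u))$, with nonsingular covariances and known class probabilities $\boldsymbol\pi$ at $u$. Take any estimators $\hat\mu^{(c)}(u)$ and symmetric $\hat\Sigma^{(c)}(u)$, such as the kernel estimators of Ouyang et al. (2024). Suppressing $u$ on the right, put

$$\tau(u)=\max_{c}\max\Big\{\big\|(\Sigma^{(c)})^{-1/2}(\hat\mu^{(c)}-\mu^{(c)})\big\|,\ \big\|(\Sigma^{(c)})^{-1/2}\hat\Sigma^{(c)}(\Sigma^{(c)})^{-1/2}-I\big\|\Big\}.$$

Run Algorithm 1 on the fitted model with $k_1=k_2=K$, and apply the fitted QDA rule in the resulting subspace. Let $\hat R(u)$ be the true error of this rule at $u$, given the training data. Let $R_K^*(u)$ be the smallest Bayes error of a $K$-dimensional projection at $u$.

**Corollary 3.** *At every $u$ with $\tau(u)\le1/2$,*

$$\hat R(u)\le R_K^*(u)+Ce^{-\sqrt m}+\sqrt{2K+m+3}\;\tau(u).$$

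No eigenvector has to be estimated consistently, so eigenvalues may cross and the best subspace may jump as $u$ varies. The bound is useful only when $\tau(u)$ is small. For unstructured covariances, this requires a local sample size larger than $p$.

## 4 Examples

**Example 1 (spiked covariances).** Suppose that $\Sigma^{(c)}$ has $k_c$ spikes above a common noise level and that $p>k_1+k_2+2$. Then $A$ has at most $k_1$ positive and $k_2$ negative eigenvalues, so $b=r=0$ in Algorithm 1 and every $\psi_j$ equals $d_0$. The output contains $\operatorname{range}(A)+\mathbb Rd$, which has dimension at most $k_1+k_2+1$ and loses nothing. This is the standardized form of Theorem 3 of Ouyang et al. (2024).

**Example 2 (why standardization is needed).** Let the means be equal, and let $\Sigma^{(1)}=\operatorname{diag}(2,\dots,2,3/2)$ and $\Sigma^{(2)}=\operatorname{diag}(2,\dots,2,1/2)$. For every $\rho$, the first $p-1$ eigenvectors of $\Sigma+\rho\delta\delta^\top$ carry no information about the label. The leading eigenvector of $A$ carries all of it.

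**Example 3 (three classes).** The logarithmic dependence on $\varepsilon$ is special to two classes. Definition 1 applies unchanged to more classes. For $p\ge2$, let $A_1$ and $A_2$ be diagonal with entries $\cos(2\pi i/p)$ and $\sin(2\pi i/p)$, $i=1,\dots,p$.

**Proposition 1.** *For the classes $\mathcal N(0,I)$, $\mathcal N(0,I+A_1/2)$ and $\mathcal N(0,I+A_2/2)$, and for $\varepsilon\le c_0/p^2$, any subspace that $\varepsilon$-simulates all one-dimensional projections has dimension at least $p/2$.*

Three classes can therefore require dimension of order $\varepsilon^{-1/2}$, even when $K=1$.

## 5 Conclusion

For two Gaussian classes, the spectra of the standardized total covariances decide which noisy linear reductions exist. A spiked model lets one mean direction complete the extreme eigenvectors. Without spikes, and under Assumption 1, about $\log^2(1/\varepsilon)/(2\pi^2)$ further directions suffice to simulate all $K$-dimensional projections, and that many are needed in the worst case.

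The study is theoretical, and the constants have not been optimized. Two questions remain open: the sharp dimension when nonlinear simulation is allowed, and useful versions of Corollary 3 when $p$ exceeds the local sample size.

---

# Supplementary Material

We prove Theorem 1 first, then two lemmas on the nodes (4), and then the remaining results.

The following standard fact is used twice. Let $Q$ be a nonsingular symmetric matrix with $k$ positive eigenvalues, and let $f\ne0$. The restriction of the form $Q$ to $f^\perp$ has

$$\begin{cases}k\text{ positive eigenvalues},&\text{if }f^\top Q^{-1}f<0,\\ k-1\text{ positive eigenvalues and one zero eigenvalue},&\text{if }f^\top Q^{-1}f=0,\\ k-1\text{ positive eigenvalues},&\text{if }f^\top Q^{-1}f>0.\end{cases} \tag{S.1}$$

This holds because $f^\perp$ is the $Q$-orthogonal complement of $Q^{-1}f$.

The first lemma is a real, one-sided version of a theorem of Li and Sze (2008) on Hermitian forms. It is also closely related to the theorem of Amer (1976) on common isotropic subspaces. We claim no novelty for it and give a direct proof.

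**Lemma S.1.** *Let $G$ and $F$ be real symmetric matrices. If $G+\alpha F$ has at least $K$ nonnegative eigenvalues for every $\alpha\in\mathbb R$, then there is a $K$-dimensional subspace on which the form $F$ vanishes and the form $G$ is nonnegative.*

**Proof.** We use induction on $K$, the case $K=0$ being trivial. Subtracting a nonnegative multiple of $I$ from $G$ only strengthens the conclusion. We may therefore assume $\inf_\alpha\lambda_K(G+\alpha F)=0$.

We claim that some unit vector $x$ satisfies $x^\top Gx=x^\top Fx=0$, with $Gx$ and $Fx$ linearly dependent.

Suppose first that the infimum is attained at $\alpha_0$. If $F$ were definite on $\ker(G+\alpha_0F)$, a small change of $\alpha$ in the appropriate direction would make all the zero eigenvalues negative, including the $K$th. Hence this kernel contains a unit vector $x$ with $x^\top Fx=0$. Since $Gx=-\alpha_0Fx$, the claim holds.

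Otherwise there are $|\alpha_n|\to\infty$, $\lambda_n\to0$ and unit vectors $x_n\to x$ with $(G+\alpha_nF)x_n=\lambda_nx_n$. Dividing by $\alpha_n$ gives $Fx=0$. Then $x^\top Gx_n=\lambda_nx^\top x_n\to0$, and the claim holds again.

If $Gx=Fx=0$, put $\mathcal Y=x^\perp$. Each form $G+\alpha F$ then has at least $K-1$ nonnegative eigenvalues on $\mathcal Y$.

If not, write $Gx=sy$ and $Fx=ty$, with $y\ne0$, $y\perp x$ and $(s,t)\ne(0,0)$. Put $\mathcal Y=\{x,y\}^\perp$. When $s+\alpha t\ne0$, the form $G+\alpha F$ has one positive and one negative eigenvalue on $\operatorname{span}(x,y)$. Adding suitable multiples of $x$ to the vectors of $\mathcal Y$ makes them orthogonal to this plane with respect to the form, and leaves the form on them unchanged. Thus $G+\alpha F$ has at least $K-1$ nonnegative eigenvalues on $\mathcal Y$. By continuity this holds for every $\alpha$.

In both cases, induction gives a suitable subspace of $\mathcal Y$ of dimension $K-1$. The vector $x$ is orthogonal to itself and to $\mathcal Y$ for both forms, so adjoining it completes the proof. ∎

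**Proof of Theorem 1.** Statement 1 implies statement 2 by the Courant–Fischer theorem, since $\pm A'+\rho d'd'^\top=W^\top(\pm A+\rho dd^\top)W$ and $\|W\|\le1$.

Assume statement 2, and let $x\ne0$ be an eigenvalue of neither $A$ nor $A'$. Put $T=I-A/x$ and $T'=I-A'/x$. Then $n_-(T)=N(x)$ and $d^\top T^{-1}d=xg(x)$, and likewise with primes. Statement 2 gives

$$n_-(T'-\beta d'd'^\top)\le n_-(T-\beta dd^\top)\qquad\text{for all }\beta\in\mathbb R. \tag{S.2}$$

Taking $\beta=0$ gives $N'(x)\le N(x)$. For $\beta\ne0$, the two Schur complements of $\begin{pmatrix}T&d\\d^\top&1/\beta\end{pmatrix}$ give

$$n_-(T-\beta dd^\top)=N(x)+\mathbf 1\{1/\beta<xg(x)\}-\mathbf 1\{\beta<0\},$$

and likewise with primes. If $N'(x)=N(x)$ and $xg(x)<xg'(x)$, a nonzero $1/\beta$ strictly between these two values contradicts (S.2). This proves statement 3.

Assume statement 3. On the space

$$\mathcal H=\{(v,w)\in\mathbb R^K\times\mathbb R^p:\ d'^\top v=d^\top w\},$$

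consider the forms $G=\|v\|^2-\|w\|^2$ and $F=w^\top Aw-v^\top A'v$. For $\alpha=1/x$, the form $G+\alpha F$ is the restriction of $Q=T'\oplus(-T)$ to $f^\perp$, where $f=(d',-d)$.

Outside a finite set of $x$, the matrix $Q$ is nonsingular and has $K-N'(x)+N(x)$ positive eigenvalues. If $N'(x)<N(x)$, at least $K$ of them survive the restriction. If $N'(x)=N(x)$, then $f^\top Q^{-1}f=xg'(x)-xg(x)\le0$. By (S.1), or trivially if $f=0$, the restriction has $K$ nonnegative eigenvalues. By continuity, the hypothesis of Lemma S.1 holds for every $\alpha$.

Take the $K$-dimensional subspace of $\mathcal H$ supplied by the lemma. On it $\|w\|\le\|v\|$, so it is the graph of a linear map $w=Wv$ defined on all of $\mathbb R^K$, with $\|W\|\le1$. The vanishing of $F$ gives $W^\top AW=A'$, and membership in $\mathcal H$ gives $W^\top d=d'$. ∎

From now on put $L=\pi\sqrt{2m}\ge2\pi$ and

$$\varrho(v)=\frac{(L-|v|)_+}{2\pi^2}.$$

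This density has total mass $m$. Divide $[-L,L]$ into consecutive cells $I_1,\dots,I_m$ of mass one. The node $v_j$ is the median of $I_j$. Every cell has length at most $2\pi$. Since $\varrho\le L$, consecutive nodes are at least $1/L$ apart.

**Lemma S.2.** *If $J\subseteq\{1,\dots,m\}$ omits at most two indices, then for all $v\in\mathbb R$,*

$$\prod_{j\in J}\Big|\tanh\frac{v-v_j}2\Big|\le L^Ce^{-(L-|v|)/4}. \tag{S.3}$$

*Moreover, $P_i=\prod_{j\ne i}\tanh\{(v_i-v_j)/2\}$ satisfies*

$$|P_i|\ge L^{-C}e^{-(L-|v_i|)/4}. \tag{S.4}$$

**Proof.** Let $\kappa(s)=-\log|\tanh(s/2)|$. This function is positive, decreases in $|s|$, and is at most $\log(1+2/|s|)$. The expansion $\kappa(s)=2\sum_{n\text{ odd}}e^{-n|s|}/n$ shows that $\int\kappa=\pi^2/2$ and $\int|s|\kappa(s)\,ds<\infty$. As $\varrho$ is Lipschitz with an absolute constant,

$$\Phi(v):=\int\kappa(v-s)\varrho(s)\,ds=\tfrac14(L-|v|)_++O(1).$$

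A single cell contributes at most $L\int_{|s|\le1/L}\kappa(s)\,ds+\kappa(1/L)\le C\log L$ to this integral.

If $v_j\ge v$, then $\kappa(v-v_j)$ is at least the contribution of $I_{j+1}$. If $v_j<v$, it is at least the contribution of $I_{j-1}$. Here cells with indices out of range are empty. The cells used in this way for $j\in J$ are distinct, and at most four cells are missed. Hence $\sum_{j\in J}\kappa(v-v_j)\ge\Phi(v)-C\log L$, which gives (S.3).

For $j\ge i+2$, the term $\kappa(v_i-v_j)$ is at most the contribution of $I_{j-1}$ to $\Phi(v_i)$. For $j\le i-2$, it is at most that of $I_{j+1}$. Each term with $j=i\pm1$ is at most $\kappa(1/L)$. Hence $\sum_{j\ne i}\kappa(v_i-v_j)\le\Phi(v_i)+C\log L$, which gives (S.4). ∎

Let $\mathcal S_0=\operatorname{span}(\psi_1,\dots,\psi_m)$. Let $H_1$ be the compression of $H$ to $\mathcal S_0$, and let $d_1$ be the projection of $d_0$ on $\mathcal S_0$. Note that $\|H\|\le1$.

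**Lemma S.3.** *There is an absolute constant $C$ such that, with $\eta=L^Ce^{-L}$,*

$$d_1^\top(I-zH_1)^{-1}d_1\ \ge\ d_0^\top\{(1+\eta)I-zH\}^{-1}d_0\qquad\text{whenever }|z|\le1-\eta.$$

**Proof.** Write $z=\tanh(w/2)$. Taking $C\ge1$ ensures $|w|\le\log(2/\eta)\le L$. There are therefore two nodes $v_k,v_l$ within distance $4\pi$ of $w$. Define

$$\Pi(t)=\prod_{j\ne k,l}\frac{t-z_j}{1-z_jt},\qquad E(t)=-\Pi(t)\Pi(z)\,\frac{1-t^2}{1-z^2}\prod_{j\in\{k,l\}}\frac{z-z_j}{1-z_jt}.$$

For $t=\tanh(v/2)$, the addition formulas give

$$\frac{t-z_j}{1-z_jt}=\tanh\frac{v-v_j}2,\qquad\sqrt{\frac{1-t^2}{1-z^2}}\;\frac{z-z_j}{1-z_jt}=\frac{\sinh\{(w-v_j)/2\}}{\cosh\{(v-v_j)/2\}},$$

and

$$1-zt=\frac{\cosh\{(v-w)/2\}}{\cosh(v/2)\cosh(w/2)}\le4e^{-(|v|+|w|)/2}\cosh\frac{v-w}2.$$

By (S.3) and the choice of $k$ and $l$,

$$|E(t)|\le L^Ce^{-L/2+(|v|+|w|)/4}\Big(\cosh\frac{v-w}2\Big)^{-2}.$$

Choosing the constant in $\eta$ large enough, we obtain

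$$E(t)^2(1-zt)\le\eta/2\qquad\text{for all }t\in[-1,1]. \tag{S.5}$$

Suppose that $z$ is neither $0$ nor one of the $z_j$. Since $\Pi(1/z)\Pi(z)=1$, we have $E(1/z)=1$. Therefore

$$\frac{1-E(t)}{1-zt}=\frac{q(t)}{\prod_{j=1}^m(1-z_jt)}$$

for a polynomial $q$ of degree at most $m-1$. The $m$ linearly independent functions $1/(1-z_jt)$ span all functions of this form. Hence

$$y=(I-zH)^{-1}\{I-E(H)\}d_0$$

lies in $\mathcal S_0$. By continuity in $z$, with $k$ and $l$ fixed, this also holds at the excluded values.

The left side of the asserted inequality is the maximum of $2y^\top d_0-y^\top(I-zH)y$ over $y\in\mathcal S_0$. Our choice of $y$ shows that it is at least

$$d_0^\top(I-zH)^{-1}\{I-E(H)^2\}d_0.$$

For $t\in[-1,1]$ we have $1-zt\ge\eta$, so (S.5) gives $E(t)^2\le\eta/(1+\eta-zt)$. Equivalently,

$$\frac{1-E(t)^2}{1-zt}\ge\frac1{1+\eta-zt}.$$

Applying this to the eigenvalues of $H$ completes the proof. ∎

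**Proof of Theorem 2.** Write $\mathcal S=\mathcal S(k_1,k_2,m)$, and assume $p>k_1+k_2+2$, since otherwise there is nothing to prove. Let $d_{\mathcal S}$ be the projection of $d$ on $\mathcal S$, and let $\sigma_0^2=1-|b|-r\ge\sigma^2$. We prove the sharper bound

$$\varepsilon\le\varepsilon_m\Big(\frac1{\sigma_0^2}+\frac{\|d_{\mathcal S}\|}{\sigma_0}\Big),\qquad\varepsilon_m:=8\sqrt{m+2}\,\eta\le m^Ce^{-L}. \tag{S.6}$$

We may assume $8\eta\le\sigma_0^2$, since otherwise the bound exceeds one.

*Step 1: a slightly dilated model.* The compression of $A$ to $\mathcal S$ is diagonal in an orthonormal basis consisting of the kept eigenvectors and eigenvectors of $H_1$. Let $Z$ be the vector of coordinates of $X$ in this basis. Within each class these coordinates are independent. Each has a scalar pair $(\theta,s)$, so its law is $\mathcal N(\pm s,1\pm\theta)$.

Call the first $k_1$ and the last $k_2$ eigenvectors of $A$ *outer*. Call the two other kept eigenvectors, with eigenvalues $b\pm r$, *edge* coordinates. Call the coordinates in $\mathcal S_0$ *inner*. Put

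$$\gamma_0=1+\eta,\qquad\gamma_1=\frac{1+\eta}{1-\eta}.$$

Form a new diagonal pair $(\tilde A,\tilde d)$ by the substitution

$$(\theta,s)\mapsto\big(b+\gamma(\theta-b),\ \sqrt\gamma\,s\big),$$

with $\gamma=1$ for outer, $\gamma=\gamma_1$ for edge, and $\gamma=\gamma_0$ for inner coordinates. Let $\tilde N$ and $\tilde g$ be its associated functions.

*Step 2: the dilated model produces every target exactly.* Let $B$ have orthonormal columns and type $(k_1,k_2)$, and put $(A',d')=(B^\top AB,B^\top d)$. We check statement 3 of Theorem 1 with $(\tilde A,\tilde d)$ in place of $(A,d)$. We treat $x>0$. The case $x<0$ follows by changing the signs of $A$, $A'$, $b$ and $H$ and exchanging $k_1$ with $k_2$, since Lemma S.3 holds for both signs of $z$.

Suppose $x<b+\gamma_1r$. The upper edge coordinate is counted by $\tilde N(x)$, and so are those of $a_1,\dots,a_{k_1}$ that exceed $x$. By interlacing and the type of $B$,

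$$\tilde N(x)\ge\min\{k_1,N(x)\}+1>N'(x).$$

Suppose $x>b+\gamma_1r$. Only outer coordinates have eigenvalues above $x$, so $\tilde N(x)=N(x)$. Outer coordinates contribute equally to $\tilde g(x)$ and $g(x)$. An edge coordinate contributes

$$\frac{s^2}{(x-b)/\gamma_1-(\theta-b)}\ge\frac{s^2}{x-\theta}$$

to $\tilde g(x)$. Put $z=\gamma_0r/(x-b)$, so that $0\le z\le1-\eta$. By Lemma S.3, the inner coordinates contribute

$$\frac{\gamma_0}{x-b}\,d_1^\top(I-zH_1)^{-1}d_1\ \ge\ \frac{\gamma_0}{x-b}\,d_0^\top(\gamma_0I-zH)^{-1}d_0=d_0^\top(xI-A_0)^{-1}d_0.$$

Hence $\tilde g(x)\ge g(x)$. Statement 3 holds for $(A,d)$ and $(A',d')$, because $W=B$ satisfies (5). It therefore holds in this range for $(\tilde A,\tilde d)$ and $(A',d')$.

Theorem 1 now gives a matrix $\tilde W$ with $\|\tilde W\|\le1$, $\tilde W^\top\tilde A\tilde W=A'$ and $\tilde W^\top\tilde d=d'$.

*Step 3: the dilation is statistically negligible.* At most $m+2$ coordinates were changed, and each has variance at least $\sigma_0^2$ in both classes. We have $\gamma_1-1\le4\eta$ and $r<1$. Each variance therefore changes by a relative amount of at most $4\eta/\sigma_0^2\le1/2$, and each mean by at most $2\eta|s|$. In particular, $(\tilde A,\tilde d)$ defines a model of the form (2). Let $\tilde Z$ follow this model.

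Since $t-\log(1+t)\le t^2$ for $|t|\le1/2$, the Kullback–Leibler divergence in either class satisfies

$$\mathrm{KL}(\tilde Z\,\|\,Z)\le\frac{8(m+2)\eta^2}{\sigma_0^4}+\frac{2\eta^2\|d_{\mathcal S}\|^2}{\sigma_0^2}.$$

By Pinsker's inequality, the total variation distance between $\tilde Z$ and $Z$ obeys the bound in (S.6).

Let $\xi\sim\mathcal N(0,I-\tilde W^\top\tilde W)$ be independent noise. In each class, $\tilde W^\top\tilde Z+\xi$ has the law of $B^\top X$. Applying the same map and noise to $Z$ and $\tilde Z$ cannot increase total variation. Hence $\tilde W^\top Z+\xi$ is the required simulation. ∎

**Proof of Corollary 1.** We may assume $p>k_1+k_2+2$ and $\varepsilon_m<1$. Put $\zeta=\varepsilon_m^{3/4}$. There are three cases.

If $\sigma_0^2\ge\zeta$ and $\|d_{\mathcal S}\|\le\zeta^{-1/2}$, then (S.6) gives a simulation with error at most $2\varepsilon_m^{1/4}$. Independent noise cannot reduce the Bayes error, so $R_{\boldsymbol\pi}(W)\le R_{\boldsymbol\pi}(B)+2\varepsilon_m^{1/4}$.

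If $\sigma_0^2<\zeta$, one edge coordinate has variance below $\zeta$ in one class and above one in the other. Assign an observation to the former class when this coordinate is within $\zeta^{1/3}$ of that class's mean. Both error probabilities are at most $\zeta^{1/3}=\varepsilon_m^{1/4}$, one by Chebyshev's inequality and the other by the bound on the normal density.

If $\|d_{\mathcal S}\|>\zeta^{-1/2}$, classify by the sign of $d_{\mathcal S}^\top X$. By Chebyshev's inequality, both error probabilities are at most $2\zeta$.

In the last two cases, take the direction used as the first column of $W$ and zero for the others. In all three cases the excess error is at most $2\varepsilon_m^{1/4}$. This is at most $Ce^{-\sqrt m}$ because $\pi\sqrt2/4>1$. ∎

For the lower bounds we use an elementary fact. There is $c_0>0$ such that, for $\varepsilon\le c_0$,

$$\mathrm{TV}\big(\mathcal N(\nu,s^2),\mathcal N(\nu_1,s_1^2)\big)\le\varepsilon\quad\Longrightarrow\quad|\nu_1-\nu|+|s_1-s|\le C\varepsilon s. \tag{S.7}$$

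Indeed, comparing the two distribution functions at $\nu\pm s$ gives $(\nu\pm s-\nu_1)/s_1=\pm1+O(\varepsilon)$.

**Proof of Theorem 3.** *Step 1: the model.* Let $H=\operatorname{diag}(z_1,\dots,z_m)$ and $r=\frac14\min\{|z_j|:z_j\ne0\}$. The symmetry and spacing of the nodes give $c_0/L\le r\le1/4$. On $\mathbb R^p=\mathcal E_+\oplus\mathcal E_-\oplus\mathbb R^m$, define

$$A=\tfrac12I_{k_1-1}\oplus\big(-\tfrac12I_{k_2-1}\big)\oplus rH.$$

Let $d$ be the unit vector in the last block with entries proportional to $\sqrt{1-z_i^2}$. Then $(I-z_jH)^{-1}d$ is proportional to the $j$th column $\phi_j$ of the matrix

$$\Psi_{ij}=\frac{\sqrt{(1-z_i^2)(1-z_j^2)}}{1-z_iz_j}=\frac1{\cosh\{(v_i-v_j)/2\}}.$$

Note that $\|\phi_j\|^2\le m$.

Suppose that a proper subspace $\mathcal S$ has the stated simulation property, and let $f$ be a unit vector orthogonal to it. Put $\omega=C_1L\varepsilon$, where $C_1$ is a large absolute constant. We may assume $\omega\le e^{-L}/2$, since otherwise the conclusion holds. We will show that every component of $f$ is small.

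*Step 2: simulation forces approximate containment.* Let $S=\alpha A+\beta dd^\top$ with $|\alpha|\le1/r$ and $|\beta|\le2$. Suppose that $S$ has no eigenvalue in $(1-h,1)$, where $h\ge2\omega$. Let $B$ be an orthonormal basis of the eigenvectors with eigenvalue at least one, and let $\mathsf P$ be the orthogonal projection on $\ker(S-I)$. We claim that if $\mathcal S$ $\varepsilon$-simulates $B$, then

$$\|\mathsf Pf\|^2\le2\omega/h. \tag{S.8}$$

Apply (S.7) to every linear functional of the simulation, and take sums and differences over the two classes. This gives

$$\|W\|^2\le1+C\varepsilon,\qquad\|W^\top AW-B^\top AB\|\le C\varepsilon,\qquad\|W^\top d-B^\top d\|\le C\varepsilon.$$

Hence $W^\top SW\succeq(1-CL\varepsilon)I$. For $Q=S-(1-\omega)I$ and $C_1$ large enough, $W^\top QW$ is therefore positive definite.

The matrix $Q$ is nonsingular and has exactly as many positive eigenvalues as $W$ has columns. Those columns lie in $f^\perp$, so (S.1) gives $f^\top Q^{-1}f<0$. The positive eigenvalues of $Q$ contribute at least $\|\mathsf Pf\|^2/\omega$ to this quantity. The negative ones contribute at least $-1/(h-\omega)\ge-2/h$. This proves (S.8).

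*Step 3: the test projections.* When $\mathcal E_\pm$ is nonzero, take $S=\pm2A$ and $h=1/2$. Then (S.8) shows that the component of $f$ in $\mathcal E_\pm$ has squared norm at most $4\omega$.

Next take

$$S=\frac{z_j}rA+\frac{dd^\top}{d^\top(I-z_jH)^{-1}d}.$$

The denominator is at least $1/2$. On the last block, $S\phi_j=\phi_j$, and by interlacing all other eigenvalues are at most $|z_j|$. On $\mathcal E_\pm$, the eigenvalues are zero or have absolute value at least two. We may thus take $h=e^{-|v_j|}$, which satisfies $2\omega\le h\le1-|z_j|$.

The corresponding $B$ spans $\phi_j$ and at most one of $\mathcal E_+$ and $\mathcal E_-$. Like the bases of $\mathcal E_\pm$ used above, it has type $(k_1,k_2)$ and at most $\max(k_1,k_2)$ columns. Writing $f_0$ for the last block of $f$, we obtain from (S.8)

$$|(\Psi f_0)_j|=|\phi_j^\top f_0|\le\sqrt{2m\omega}\;e^{|v_j|/2}. \tag{S.9}$$

*Step 4: inversion.* With $y_i=e^{v_i}$, we have $\Psi_{ij}=2\sqrt{y_iy_j}/(y_i+y_j)$ and $P_i=\prod_{j\ne i}(y_i-y_j)/(y_i+y_j)$. The classical formula for the inverse of a Cauchy matrix reads

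$$(\Psi^{-1})_{ij}=\frac{\Psi_{ij}}{P_iP_j}.$$

By (S.4), (S.9) and the bound $\Psi_{ij}\le2e^{-|v_i-v_j|/2}$,

$$|(f_0)_i|\le m^C\sqrt\omega\,e^{L/2}\sum_{j=1}^m\exp\Big(-\frac{|v_i-v_j|}2+\frac{|v_j|-|v_i|}4\Big).$$

Each term of the sum is at most one. Therefore

$$1=\|f\|^2\le8\omega+m^C\omega e^L.$$

Since $\omega=C_1L\varepsilon$, this gives $\varepsilon\ge m^{-C}e^{-L}$. ∎

**Proof of Corollary 2.** Put $\ell=\log(1/\varepsilon)$ and $k_1=k_2=K$. For small $\varepsilon$, there are integers $m_+$ and $m_-$, independent of $K$, with $\pi\sqrt{2m_\pm}=\ell+O(\log\ell)$ and the following properties. The bound of Theorem 2 at $m_+$ is at most $\varepsilon$, and the bound of Theorem 3 at $m_-$ exceeds $\varepsilon$. The model of Theorem 3 satisfies Assumption 1. Hence

$$2K+m_--2\le D(K,\varepsilon)\le2K+m_++2.$$

Both $m_+$ and $m_-$ equal $\ell^2/(2\pi^2)+O(\ell\log\ell)$. ∎

**Proof of Corollary 3.** Fix $u$ and write $\tau=\tau(u)$. The fitted covariances are positive definite because $\tau\le1/2$.

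Consider any projection of dimension $k$ and either class. Choose a basis in which the true projected covariance is the identity. The fitted projected mean and covariance are then within $\tau$ of the true ones, in Euclidean and operator norm respectively. The Kullback–Leibler divergence of the fitted law from the true law is at most $(k+1)\tau^2/2$. By Pinsker's inequality, their total variation distance is at most $\tau\sqrt{k+1}/2$. This bound is deterministic, so it also holds for projections chosen from the data.

Apply it to the output of Algorithm 1, which has dimension at most $2K+m+2$. It shows that $\hat R(u)$ exceeds the fitted Bayes error in that subspace by at most $\tau\sqrt{2K+m+3}/2$. By Corollary 1 for the fitted model, this fitted error is at most $Ce^{-\sqrt m}$ above the fitted Bayes error of any $K$-dimensional projection. The latter is at most $\tau\sqrt{K+1}/2$ above the true Bayes error of the same projection. Minimizing over that projection completes the proof. ∎

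**Proof of Proposition 1.** Let $w\in\mathcal S$ be the vector used to simulate the $i$th coordinate, and put $\vartheta_i=2\pi i/p$. Applying (S.7) in the three classes gives

$$\|w\|^2\le1+C\varepsilon,\qquad|w^\top A_1w-\cos\vartheta_i|\le C\varepsilon,\qquad|w^\top A_2w-\sin\vartheta_i|\le C\varepsilon.$$

Thus $\sum_jw_j^2\cos(\vartheta_j-\vartheta_i)\ge1-C\varepsilon$. It follows that $\|w\|^2\ge1-C\varepsilon$ and

$$\Big(1-\cos\frac{2\pi}p\Big)\sum_{j\ne i}w_j^2\le C\varepsilon.$$

Since $1-\cos(2\pi/p)\ge8/p^2$, the condition $\varepsilon\le c_0/p^2$ with $c_0$ small gives $w_i^2\ge\|w\|^2/2$. Every diagonal entry of the orthogonal projection on $\mathcal S$ is therefore at least $1/2$. Its trace, which equals $\dim\mathcal S$, is at least $p/2$. ∎
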